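\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp over-relaxation thresholds for variable metric forward-backward splitting in convex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Over-relaxation of the variable metric forward-backward algorithm is known to be safe when the metrics satisfy a summability condition. We determine how much over-relaxation survives without that condition in convex minimization. Let the smooth term have an $L$-Lipschitz gradient, let $\lambda\in(1,2)$ be the relaxation parameter, and let the metric operators $U_k$, which include the step sizes, be uniformly bounded above and below. First, consider all sequences with $(1+\eta)U_{k+1}\succeq U_k$ for a fixed $\eta$ and with $L\sup_k\|U_k\|<(2-\lambda)^2$. The iterates converge for all such sequences and all solvable finite-dimensional problems if and only if $\lambda\le 1+1/\sqrt{1+\eta}$. Second, consider all sequences with spectra in an interval whose endpoints have ratio $\kappa$. Sufficiently small steps give the same guarantee if and only if $\lambda<1+2\sqrt{\kappa}/(1+\kappa)$. Strictly above either threshold, diagonal metrics can cause exponential divergence on strongly convex problems of sufficiently large dimension, with $L\sup_k\|U_k\|$ arbitrarily small. In general Hilbert spaces, our sufficient conditions give convergence of the objective values, and linear convergence of the iterates under quadratic growth. Both thresholds are also exact for the over-relaxed method of multipliers with variable penalty matrices.

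\section{Introduction}

Throughout, $H$ denotes a real Hilbert space. We study the problem
\begin{equation}\label{problem}
\min_{x\in H}\ F(x):=f(x)+g(x),
\end{equation}
where $f:H\to\R$ is convex and has an $L$-Lipschitz gradient, $L\ge0$, and $g:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. The solution set $\Omega$ is assumed to be nonempty, and $F^*$ is the optimal value. Starting from $x_0\in H$, the relaxed variable metric forward-backward algorithm computes
\begin{equation}\label{alg}
\left\{
\begin{aligned}
y_k&=\operatorname{prox}_g^{U_k^{-1}}\bigl(x_k-U_k\nabla f(x_k)\bigr),\\
x_{k+1}&=x_k+\lambda_k(y_k-x_k),
\end{aligned}
\right.
\end{equation}
where the $U_k$ are self-adjoint operators such that
\begin{equation}\label{bounds}
\alpha I\preceq U_k\preceq\mu I,\qquad 0<\alpha\le\mu<+\infty .
\end{equation}
We absorb the step size into $U_k$. Thus our conditions concern the product of the step size and the metric.

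For a fixed metric, Combettes and Yamada \cite{CY} established convergence for relaxation parameters up to, but bounded away from, $2-\mu L/2$. Condat et al.\ \cite{CKCH} enlarged this range to $(0,2)$ when $f$ is quadratic and $\mu L\le1$. Combettes and V\~u \cite{CV} allowed the metric to vary, with $\lambda_k\le1$, under the hypothesis
\begin{equation}\label{summable}
(1+\eta_k)U_{k+1}\succeq U_k,\qquad \eta_k\ge0,\qquad \sum_k\eta_k<+\infty .
\end{equation}
Cui, Tang and Zhu \cite{CTZ} joined these two lines of work by showing that the range of \cite{CY} remains valid under \eqref{summable}. The theorems of \cite{CY,CV,CTZ} cover monotone inclusions, and they permit errors and a separate scalar step size. The experiments in \cite{CTZ} favor large relaxation parameters.

Condition \eqref{summable} forces the metrics to converge pointwise. This is a real restriction when they come from curvature estimates or are learned, and learned metrics and relaxation rules are a subject of current work \cite{SO,LGF}. Salzo \cite{Salzo} gave an alternative hypothesis on the metrics. Tseng and Yun \cite{TY} obtained stationarity of cluster points for bounded metrics, and Chouzenoux et al.\ \cite{CPR} obtained convergence of the iterates under the Kurdyka--\L ojasiewicz property. These three works concern descent methods. For $\lambda_k>1$, the point $x_{k+1}$ may even leave the domain of $g$, so their arguments do not apply. Exact relaxation ranges have been found for other splitting methods with fixed step sizes; see Santamaria \cite{San}. We know of no published result that determines the range for \eqref{alg} when the metrics never settle.

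This paper determines that range under each of the two usual ways of controlling the metrics. Let $\lambda_k\equiv\lambda\in(1,2)$, and ask for convergence of $\{x_k\}$ on every finite-dimensional problem \eqref{problem}. If the metrics satisfy \eqref{bounds} and $(1+\eta)U_{k+1}\succeq U_k$ with a constant $\eta$, and if $\mu L<(2-\lambda)^2$, the necessary and sufficient condition is
\begin{equation}\label{thr1}
\lambda\le 1+\frac1{\sqrt{1+\eta}} .
\end{equation}
If only the ratio $\kappa=\mu/\alpha$ is prescribed, then sufficiently small steps guarantee convergence exactly when
\begin{equation}\label{thr2}
\lambda<1+c_\kappa,\qquad c_\kappa:=\frac{2\sqrt\kappa}{1+\kappa}.
\end{equation}
In particular, summability can be replaced by a fixed allowance per iteration, but no $\lambda>1$ is safe for all bounded metrics. Strictly above either threshold we construct exponentially divergent orbits with diagonal metrics. In infinite dimensions we prove convergence of the values $F(y_k)$, and convergence of the iterates under quadratic growth. We do not claim weak convergence in general, and we do not treat errors.

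The convergence proof adds a residual term to the objective, as is customary for inertial methods \cite{OCBP}. For the counterexamples, we first construct a finite string of residuals that satisfies the subgradient inequalities on average. We then close it into a loop and run all its time shifts in parallel. Lifting averaged inequalities to a periodic orbit in higher dimension is an idea used by Kharitenko and Scherer \cite{KS} for time-invariant feedback systems. Symmetric cycles also appear in the work of Goujaud et al.\ \cite{GTD} on the heavy-ball method. The main task here is to find strings, with time-varying diagonal metrics, that reach \eqref{thr1} and \eqref{thr2}.

Section 2 fixes notation and proves two auxiliary lemmas. Section 3 contains the convergence and divergence theorems. Section 4 treats constrained minimization, split feasibility and the method of multipliers. Section 5 gives an explicit planar cycle, and Section 6 concludes.

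\section{Preliminaries}

We use the standard facts of convex analysis in \cite{BC}. For self-adjoint operators, $U\succeq V$ means that $\ip{Ux}{x}\ge\ip{Vx}{x}$ for all $x$. For a strongly positive $W$, put $\ip{x}{y}_W=\ip{Wx}{y}$ and $\|x\|_W^2=\ip{x}{x}_W$. The point $\operatorname{prox}_g^W(x)$ is the minimizer of $g+\frac12\|\cdot-x\|_W^2$. The indicator function of a set $C$ is $\delta_C$.

We write $r_k=x_k-y_k$. The first line of \eqref{alg} is equivalent to
\begin{equation}\label{opt}
U_k^{-1}r_k-\nabla f(x_k)\in\partial g(y_k).
\end{equation}
Multiplying all $U_k$ by a positive number and dividing $f$ and $g$ by the same number leaves the iterates unchanged.

\begin{definition}
Let $\{U_k\}$ be a periodic sequence of positive definite $d\times d$ matrices, and consider \eqref{alg} with $\lambda_k\equiv\lambda$.

\noindent (i) The sequence \emph{admits a cycle} if there are a polytope $C$ and a point $x_0$ such that, for $f=0$ and $g=\delta_C$, the sequence $\{x_k\}$ is periodic and nonconstant.

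\noindent (ii) It \emph{admits blow-up} if there is $\theta>1$ with the following property. For every sufficiently small $\epsilon>0$ there are a convex $g:\R^d\to[0,+\infty)$ and $x_0\ne0$ such that, for $f=\frac\epsilon2\|\cdot\|^2$, one has $\|x_k\|=\theta^k\|x_0\|$ for all $k$.
\end{definition}

The first lemma is the usual proximal gradient inequality.

\begin{lemma}\label{basic}
For every $z\in H$,
\[
F(y_k)\le F(z)+\ip{r_k}{y_k-z}_{U_k^{-1}}+\tfrac L2\|r_k\|^2 .
\]
Moreover, there is $w_k\in\partial F(y_k)$ with $\|w_k\|\le(\alpha^{-1}+L)\|r_k\|$.
\end{lemma}

\begin{proof}
By \eqref{opt}, $g(y_k)\le g(z)+\ip{U_k^{-1}r_k-\nabla f(x_k)}{y_k-z}$. The descent lemma and the convexity of $f$ give $f(y_k)\le f(z)+\ip{\nabla f(x_k)}{y_k-z}+\frac L2\|r_k\|^2$. Add the two inequalities. For the second assertion, take $w_k=U_k^{-1}r_k-\nabla f(x_k)+\nabla f(y_k)$.
\end{proof}

The next lemma serves only to pass from values to iterates in finite dimensions. It is related to the length estimates for self-contracted curves. Its last step adapts the pointed cone argument of \cite{MP,DDDL,DDD}, and induction on the dimension is used for such curves in \cite{ST}. Our sequences need not be self-contracted, so we give a full proof.

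\begin{lemma}\label{length}
For every integer $d\ge0$ and every $\varepsilon\in(0,1]$ there is $\zeta\in(0,1]$ with the following property. Let $p_0,\dots,p_n,u_0,\dots,u_{n-1}\in\R^d$ and $\ell_0,\dots,\ell_{n-1}>0$ satisfy $\|u_k\|\le1$ and $\|p_{k+1}-p_k\|\le\ell_k$. Put $T_{k,j}=\ell_k+\dots+\ell_{j-1}$. If
\begin{equation}\label{hyp}
\ip{u_k}{p_j-p_k}\ge\varepsilon\ell_k-\zeta T_{k,j},\qquad 0\le k<j\le n,
\end{equation}
then $\|p_n-p_0\|\ge\zeta T_{0,n}$.
\end{lemma}

\begin{proof}
For $d=0$ take $\zeta=\varepsilon/2$; then \eqref{hyp} forces $n=0$. Let $d\ge1$, and let $\zeta_0$ be the constant for dimension $d-1$. Define
\[
\beta=\frac{\zeta_0^2}{4(d+1)},\qquad \nu_s=(\beta^2/8)^{s-1},\qquad \nu=\nu_{d+1},\qquad A=\frac4{\nu\varepsilon}.
\]
Fix a $(\nu/2)$-net of the unit sphere of $\R^d$, consisting of $N$ unit vectors. Put $\chi=(1+A)^{-N}$ and $\zeta=\chi\varepsilon\nu/12$. We prove the stronger estimate $\|p_n-p_0\|\ge\chi T_{0,n}$ by induction on $n$. The case $n=0$ is trivial.

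\emph{Step 1.} We first check that $\|p_j-p_k\|\ge\chi\varepsilon T_{k,j}/6$ for all $k<j$. For $(k,j)\ne(0,n)$, this follows from the induction hypothesis. For $(0,n)$, it follows from $2\zeta/\varepsilon\le\chi/2$ and the inequalities
\[
\chi T_{0,n}\le\|p_n-p_1\|+\ell_0\le\|p_n-p_0\|+2\ell_0,\qquad
\varepsilon\ell_0\le\|p_n-p_0\|+\zeta T_{0,n}.
\]
Hence \eqref{hyp} yields
\begin{equation}\label{chord}
\ip{u_k}{p_j-p_k}\ge\varepsilon\ell_k-\tfrac\nu2\|p_j-p_k\|,
\qquad\text{and therefore}\qquad \|p_j-p_k\|\ge\varepsilon\ell_k/2 .
\end{equation}

\emph{Step 2.} We show that, for each $k<n$, the convex hull of the vectors $(p_j-p_k)/\|p_j-p_k\|$, $j>k$, has distance at least $\nu$ from the origin. Since \eqref{chord} is inherited by tails, we may take $k=0$ and $p_0=0$. Let $w=\sum_{i=1}^s\omega_ia_i$ be a convex combination of $s\le d+1$ vectors $a_i=p_{j_i}/\|p_{j_i}\|$, with smallest weight $\omega_{\min}>0$. We claim that
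\begin{equation}\label{claim}
\|w\|+\nu\ge\beta^2\omega_{\min}.
\end{equation}

Suppose not. Put $R=\beta\min_i\|p_{j_i}\|$, and let $m$ be the first index with $\|p_m\|\ge R$. Then $1\le m\le\min_i j_i$. For $k<m$, set $h_k=\varepsilon\ell_k+\ip{u_k}{p_k}\ge-R$. Since $\|p_{j_i}-p_k\|\le2\|p_{j_i}\|$, \eqref{chord} gives
\[
\ip{u_k}{a_i}+\nu\ge h_k/\|p_{j_i}\|\ge-\beta .
\]
Averaging the first inequality, and using $\sum_i\omega_i/\|p_{j_i}\|\ge\omega_{\min}\beta/R$, we get $h_k\le\beta R$. The numbers $\ip{u_k}{a_i}+\nu+\beta$ are nonnegative, and their weighted mean is at most $2\beta$. Thus, if $a$ is an $a_i$ of largest weight,
\[
|\ip{u_k}{a}|\le2(d+1)\beta=\zeta_0^2/2,\qquad k<m .
\]
Let $\pi$ be the orthogonal projection onto $a^\perp$. For $k<j\le m$ we obtain
\[
\ip{\pi u_k}{\pi p_j-\pi p_k}\ge\varepsilon\ell_k-\zeta_0T_{k,j},\qquad
\ip{\pi u_k}{0-\pi p_k}\ge\varepsilon\ell_k-\zeta_0^2R .
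\]
By the first inequality and the lemma in dimension $d-1$, we have $\ell':=\|\pi p_m\|\ge\zeta_0T_{0,m}\ge\zeta_0R$. Append the point $0$ to $\pi p_0,\dots,\pi p_m$, with last length $\ell'$ and last vector $-\pi p_m/\ell'$. Since $\zeta_0^2R\le\zeta_0\ell'$, the second inequality shows that the extended sequence still satisfies the hypotheses in dimension $d-1$. Its endpoints coincide, which is a contradiction. This proves \eqref{claim}.

Now $\|w\|\ge\nu_s$ follows by induction on $s$, the case $s=1$ being clear. If $\omega_{\min}\le\nu_{s-1}/4$, removing that term gives
\[
\|w\|\ge(1-\omega_{\min})\nu_{s-1}-\omega_{\min}\ge\nu_{s-1}/2\ge\nu_s .
\]
Otherwise, \eqref{claim} gives $\|w\|\ge2\nu_s-\nu\ge\nu_s$. Carath\'eodory's theorem completes this step.

\emph{Step 3.} By separation and \eqref{chord}, for each $k<n$ there is a vector $\xi_k$ in the net such that
\[
\ip{\xi_k}{p_j-p_k}\ge\tfrac\nu2\|p_j-p_k\|\ge\ell_k/A,\qquad j>k .
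\]
Group the indices into at most $N$ classes according to $\xi_k$, and order the classes by their least elements $k_1<k_2<\cdots$. Let $S_i$ be the sum of $\ell_k$ over the $i$th class. Apply the last inequality with $j$ the next member of the class, or $j=n$ for its last member, and sum. All indices below $k_i$ belong to earlier classes, so
\[
S_i\le A\|p_n-p_{k_i}\|\le A\bigl(\|p_n-p_0\|+S_1+\dots+S_{i-1}\bigr).
\]
It follows that $T_{0,n}=\sum_iS_i\le(1+A)^N\|p_n-p_0\|$.
\end{proof}

\section{Over-relaxed variable metric forward-backward splitting}

In this section, \eqref{bounds} holds and
\begin{equation}\label{standing}
\lambda\in(1,2),\qquad \rho=\lambda-1,\qquad 1\le\lambda_k\le\lambda,\qquad \kappa=\mu/\alpha .
\end{equation}
We consider three alternative conditions.

\medskip
\noindent (a) There are $\eta_k\ge0$ and $\sigma\in[0,1]$ such that, for all $k$ and with $b=1+\sqrt{1-\sigma}$,
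\[
(1+\eta_k)U_{k+1}\succeq U_k,\qquad (1+\eta_k)(\lambda_k-1)^2\le\sigma,\qquad \mu L<(b-\rho)^2/b .
\]

\noindent (b) $\rho<c_\kappa$ and $(\alpha+\mu)L<2(1-\rho^2/c_\kappa^2)$.

\medskip
\noindent (c) $\lambda<2-\mu L/2$, and $(\lambda_k-1)\|r_k\|_{U_{k+1}^{-1}}\le\rho\|r_k\|_{U_k^{-1}}$ for all $k$.

\medskip
We begin with two lemmas, one for convergence and one for divergence.

\begin{lemma}\label{energy}
Under \emph{(a)}, \emph{(b)} or \emph{(c)}, there are constants $\delta,M_0>0$ and numbers $K_k\in[0,M_0\|r_k\|^2]$ such that
\[
F(y_k)+K_k\le F(y_{k-1})+K_{k-1}-\delta\|r_k\|^2,\qquad k\ge1 .
\]
\end{lemma}

\begin{proof}
Put $W_k=U_k^{-1}$ and $e_k=x_k-y_{k-1}=-(\lambda_{k-1}-1)r_{k-1}$. Then
\begin{equation}\label{increment}
y_k-y_{k-1}=e_k-r_k,\qquad \|e_k\|\le\rho\|r_{k-1}\| .
\end{equation}
By Lemma \ref{basic} with $z=y_{k-1}$, it suffices to find $\delta_0>L/2$ and $K_k$ such that
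\begin{equation}\label{goal}
\ip{r_k}{e_k-r_k}_{W_k}\le K_{k-1}-K_k-\delta_0\|r_k\|^2 .
\end{equation}

\emph{Case} (a). Expanding the square shows that
\[
\ip{r_k}{e_k-r_k}_{W_k}
=\frac1{2b}\|e_k\|_{W_k}^2-\Bigl(1-\frac b2\Bigr)\|r_k\|_{W_k}^2-\frac b2\Bigl\|r_k-\frac{e_k}b\Bigr\|_{W_k}^2 .
\]
Since $W_k\preceq(1+\eta_{k-1})W_{k-1}$ and $\sigma=b(2-b)$, the first term on the right is at most $(1-b/2)\|r_{k-1}\|^2_{W_{k-1}}$. Put $q=\rho/b\in(0,1)$. Young's inequality and \eqref{increment} give
\begin{align*}
\mu\|r_k-e_k/b\|_{W_k}^2\ge\|r_k-e_k/b\|^2
&\ge(1-q)\|r_k\|^2-(q^{-1}-1)\|e_k/b\|^2\\
&\ge(1-q)^2\|r_k\|^2+q(1-q)\bigl(\|r_k\|^2-\|r_{k-1}\|^2\bigr).
\end{align*}
Thus \eqref{goal} holds with
\[
K_k=\Bigl(1-\frac b2\Bigr)\|r_k\|_{W_k}^2+\frac{bq(1-q)}{2\mu}\|r_k\|^2,\qquad
\delta_0=\frac{(b-\rho)^2}{2b\mu}.
\]

\emph{Case} (b). Let $v=W_kr_k$. As in the proof of the Kantorovich inequality, the relation $(U_k-\alpha I)(\mu I-U_k)\succeq0$ yields
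\[
(\alpha+\mu)\ip{v}{r_k}\ge\|r_k\|^2+\alpha\mu\|v\|^2 .
\]
Since $c_\kappa^2=4\alpha\mu/(\alpha+\mu)^2$, we also have $(\alpha+\mu)\ip{v}{e_k}\le\alpha\mu\|v\|^2+\|e_k\|^2/c_\kappa^2$. Subtracting, we get \eqref{goal} with
\[
K_k=\frac{\rho^2\|r_k\|^2}{c_\kappa^2(\alpha+\mu)},\qquad
\delta_0=\frac{1-\rho^2/c_\kappa^2}{\alpha+\mu}.
\]

\emph{Case} (c). Put $K_k=\frac\rho2\|r_k\|_{W_k}^2$. Then $\ip{r_k}{e_k}_{W_k}\le\rho\|r_k\|_{W_k}\|r_{k-1}\|_{W_{k-1}}\le K_k+K_{k-1}$. Hence \eqref{goal} holds with $\delta_0=(1-\rho)/\mu$.

In each case the step size condition states that $\delta_0>L/2$.
\end{proof}

For a function $\phi:\Z\to\R$, define $G_\phi:\Z\to\R$ by
\begin{equation}\label{G}
G_\phi(0)=0,\qquad G_\phi(j)-G_\phi(j-1)=\phi(j)+\rho\,\phi(j-1).
\end{equation}
This function encodes the inequalities that characterize a projection. Indeed, if $x_{k+1}=x_k-\lambda r_k$ and $y_k=x_k-r_k$, then
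\begin{equation}\label{dy}
y_{k-1}-y_k=r_k+\rho r_{k-1}.
\end{equation}
Consequently, whenever $\ip{v_k}{r_l}=\phi(l-k)$ for all $k,l$, we have $\ip{v_k}{y_k-y_{k+j}}=G_\phi(j)$.

\begin{lemma}\label{closing}
Suppose that $\sum_i|i|\,|\phi(i)|<+\infty$ and $\inf_{j\ne0}G_\phi(j)>0$. Suppose also that, for every $N\ge1$, there are an integer $D$, vectors $r_0,\dots,r_{N-1}\in\R^D$ and positive definite diagonal $D\times D$ matrices $V_k$, $k\in\Z$, such that $V_k$ equals a fixed matrix $V$ outside $0\le k<2N$ and
\[
\ip{V_k^{-1}r_k}{r_l}=\phi(l-k),\qquad 0\le k,l<N .
\]
Then there are $N$ and $n>4N$ for which the sequence
\[
U_k=\operatorname{diag}(\hat V_k,\hat V_{k+1},\dots,\hat V_{k+n-1})
\]
admits both a cycle and blow-up. Here $\{\hat V_k\}$ is the $n$-periodic extension of $V_0,\dots,V_{n-1}$.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of $N$.} Set $r_k=0$ outside $0\le k<N$, and put $v_k=V_k^{-1}r_k$. Then
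\[
\phi_N(i):=\sum_k\ip{v_k}{r_{k+i}}=\max\{N-|i|,0\}\,\phi(i).
\]
The function $G:=G_{\phi_N}$ satisfies $|G(j)-NG_\phi(j)|\le2\sum_i|i|\,|\phi(i)|$ for all $j$. Fix $N$ so large that $G(j)\ge1$ for all $j\ne0$. By \eqref{G}, $G(j)=G(N)$ for $j\ge N$, $G(j)=G(-N)$ for $j\le-N$, and
\begin{equation}\label{total}
G(N)-G(-N)=\lambda\Bigl\langle\sum_kv_k,\sum_kr_k\Bigr\rangle .
\end{equation}

\emph{Step 2: closing the loop.} For $n>4N$, put $\bar r=\frac1n\sum_kr_k$. Let $\{\hat r_k\}$ be the $n$-periodic sequence with $\hat r_k=r_k-\bar r$ for $0\le k<n$. Its sum over a period is zero. Hence there is an $n$-periodic sequence $\{\hat x_k\}$ of mean zero with $\hat x_{k+1}=\hat x_k-\lambda\hat r_k$. Define
\[
\hat y_k=\hat x_k-\hat r_k,\qquad \hat v_k=\hat V_k^{-1}\hat r_k,\qquad
\hat G(j)=\sum_{k=0}^{n-1}\ip{\hat v_k}{\hat y_k-\hat y_{k+j}} .
\]
For $0\le k<n$,
\[
\hat v_k=v_k-V^{-1}\bar r-(V_k^{-1}-V^{-1})\bar r .
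\]
The constant term $V^{-1}\bar r$ contributes nothing to $\hat G(j)$, by periodicity. The last term is $O(1/n)$ and vanishes for $k\ge2N$. By \eqref{dy}, all differences $\hat y_k-\hat y_l$ have norm at most $4\sum_i\|r_i\|$. So the last term contributes $O(1/n)$, uniformly in $j$.

For $-n/2\le l\le N+n/2$ we have $\hat r_l=r_l-\bar r$. Therefore \eqref{dy} and \eqref{total} give
\[
\hat G(j)=G(j)-\frac jn\bigl(G(N)-G(-N)\bigr)+O(1/n),\qquad |j|\le n/2 .
\]
If $0<|j|<N$, the right side is $G(j)+O(1/n)$. If $N\le|j|\le n/2$, it is a convex combination of $G(N)$ and $G(-N)$, up to $O(1/n)$. We can thus fix $n$ such that $\hat G(j)>0$ for $j=1,\dots,n-1$.

\emph{Step 3: the cycle.} Let $S$ be the orthogonal map $(z_0,\dots,z_{n-1})\mapsto(z_1,\dots,z_{n-1},z_0)$ on $(\R^D)^n$. Then $U_k=S^kU_0S^{-k}$. Put $X=(\hat x_0,\dots,\hat x_{n-1})$ and, for $\theta\ge1$ and $\epsilon\ge0$,
\[
Y=X-\frac{X-\theta SX}\lambda,\qquad Z=U_0^{-1}(X-Y)-\epsilon X .
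\]
The sequences $x_k=\theta^kS^kX$ and $y_k=\theta^kS^kY$ satisfy
\begin{equation}\label{orbit}
x_{k+1}=x_k+\lambda(y_k-x_k),\qquad U_k^{-1}(x_k-y_k)-\epsilon x_k=\theta^kS^kZ .
\end{equation}
At $(\theta,\epsilon)=(1,0)$, the blocks of $Y$ and $Z$ are the $\hat y_k$ and the $\hat v_k$. Hence $\ip{Z}{Y-S^jY}=\hat G(j)$ and $\sum_{j=0}^{n-1}S^jY=0$. It follows that
\begin{equation}\label{strict}
\ip{Z}{Y}>\ip{Z}{S^jY}\quad(1\le j<n),\qquad \ip{Z}{Y}>0 .
\end{equation}
Thus $S^kZ$ is normal at $S^kY$ to the polytope $C=\operatorname{conv}\{S^jY:0\le j<n\}$. By \eqref{opt} and \eqref{orbit}, $\{x_k\}$ is a periodic orbit for $f=0$ and $g=\delta_C$. It is nonconstant because $SY\ne Y$.

\emph{Step 4: blow-up.} The finitely many inequalities \eqref{strict} persist for $(\theta,\epsilon)$ near $(1,0)$. For such $\theta>1$ and $\epsilon>0$, define the convex function
\[
g(y)=\frac1{2\ip{Z}{Y}}\Bigl(\max\bigl\{0,\ip{Z}{y},\ip{SZ}{y},\dots,\ip{S^{n-1}Z}{y}\bigr\}\Bigr)^2 .
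\]
By \eqref{strict}, the maximum at $y_k$ is attained only by $\ip{S^kZ}{y_k}=\theta^k\ip{Z}{Y}$. Hence $\nabla g(y_k)=\theta^kS^kZ$. Now \eqref{opt} and \eqref{orbit} show that $\{x_k\}$ is an orbit for $f=\frac\epsilon2\|\cdot\|^2$ and this $g$. Finally, $\|x_k\|=\theta^k\|X\|$ with $X\ne0$.
\end{proof}

We now turn to the two main theorems.

\begin{theorem}\label{convergence}
Let $\{x_k\}$ and $\{y_k\}$ be generated by \eqref{alg} for problem \eqref{problem}, with $\Omega\neq\emptyset$. Assume \eqref{bounds}, \eqref{standing} and one of \emph{(a)}, \emph{(b)}, \emph{(c)}. Then the following statements hold.

\noindent\emph{(i)} $\sum_k\|x_k-y_k\|^2<+\infty$, $F(y_k)\to F^*$, and every weak sequential cluster point of $\{x_k\}$ lies in $\Omega$.

\noindent\emph{(ii)} If $F-F^*\ge\tau\operatorname{dist}(\cdot,\Omega)^2$ for some $\tau>0$, then $\{x_k\}$ converges R-linearly in norm to a point of $\Omega$.

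\noindent\emph{(iii)} If $H$ is finite-dimensional, then $\sum_k\|x_{k+1}-x_k\|<+\infty$, $\{x_k\}$ converges to a point of $\Omega$, and $F(y_k)-F^*=o(1/k)$.
\end{theorem}

\begin{proof}
If some $r_k$ vanishes, then $x_k\in\Omega$ by \eqref{opt}, and the iteration is stationary from then on. So assume that $r_k\ne0$ for all $k$. With the notation of Lemma \ref{energy}, put
\[
t_k=\bigl(K_k+\tfrac\delta2\|r_k\|^2\bigr)^{1/2},\qquad E_k=F(y_k)-F^*+t_k^2 .
\]
Then $0<t_k=O(\|r_k\|)$ and
\begin{equation}\label{decrease}
E_k-E_{k+1}\ge\tfrac\delta2\bigl(\|r_k\|^2+\|r_{k+1}\|^2\bigr).
\end{equation}
With $w_k$ as in Lemma \ref{basic}, convexity gives
\begin{equation}\label{gap}
F(y_k)-F^*\le\|w_k\|\operatorname{dist}(y_k,\Omega).
\end{equation}

(i) Summing \eqref{decrease} gives $\sum_k\|r_k\|^2<+\infty$, and so $\liminf_k\sqrt k\,\|r_k\|=0$. By \eqref{increment} and the Cauchy--Schwarz inequality, $\|y_k-y_0\|\le2\sum_{j\le k}\|r_j\|=O(\sqrt k)$. Hence \eqref{gap} gives $\liminf_kE_k=0$. Since $\{E_k\}$ is nonincreasing, $E_k\to0$ and $F(y_k)\to F^*$. The assertion on cluster points follows from $r_k\to0$ and the weak lower semicontinuity of $F$.

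(ii) The growth condition and \eqref{gap} imply $F(y_k)-F^*\le\|w_k\|^2/\tau$. Thus $E_k=O(\|r_k\|^2)$, and \eqref{decrease} shows that $E_k$ decays geometrically. So does $\|x_{k+1}-x_k\|\le2\|r_k\|\le2\sqrt{2E_k/\delta}$. The limit belongs to $\Omega$ by (i).

(iii) The function $\Phi(y,t)=F(y)-F^*+t^2$ is convex on $H\times\R$. At $p_k=(y_k,t_k)$ it has the value $E_k$ and the subgradient $(w_k,2t_k)$. By Lemma \ref{basic} and \eqref{increment}, there is $M>0$ such that
\[
\ell_k:=M(\|r_k\|+\|r_{k+1}\|)\ge\max\bigl\{\|p_{k+1}-p_k\|,\ \|(w_k,2t_k)\|\bigr\}
\]
for all $k$. Put $u_k=-(w_k,2t_k)/\ell_k$ and $\varepsilon=\min\{1,\delta/(4M^2)\}$. If $\Phi(p)\le E_{k+1}$, the subgradient inequality and \eqref{decrease} give
\[
\ip{u_k}{p-p_k}\ge(E_k-E_{k+1})/\ell_k\ge\varepsilon\ell_k .
\]
This applies to $p=p_j$ for every $j>k$, and to $p=p^*:=(x^*,0)$ with $x^*\in\Omega$. Apply Lemma \ref{length} to $p_0,\dots,p_n,p^*$. For the last step, use the length $\|p^*-p_n\|>0$ and the unit vector in the direction of $p^*-p_n$. We obtain
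\[
\sum_{k<n}\ell_k\le\|p^*-p_0\|/\zeta,
\]
where $\zeta$ is independent of $n$. Therefore $\sum_k\|r_k\|<+\infty$, so $\{x_k\}$ has finite length and, by (i), converges to a point of $\Omega$. Finally, \eqref{gap} shows that the nonincreasing sequence $\{E_k\}$ is summable. Hence $E_k=o(1/k)$.
\end{proof}

\begin{theorem}\label{divergence}
Let $\lambda_k\equiv\lambda\in(1,2)$, $\eta\ge0$ and $0<\alpha\le\mu$, and put $\kappa=\mu/\alpha$. Each statement below holds in some finite dimension depending on the parameters.

\noindent\emph{(i)} If $\lambda>1+1/\sqrt{1+\eta}$, there is a periodic sequence of positive definite diagonal matrices with
\[
(1+\eta)^{-1}U_k\preceq U_{k+1}\preceq(1+\eta)U_k
\]
that admits both a cycle and blow-up. Its spectral ratio is not prescribed.

\noindent\emph{(ii)} If $\lambda>1+c_\kappa$, there is a periodic sequence of diagonal matrices, with all diagonal entries in $\{\alpha,\mu\}$, that admits both a cycle and blow-up.

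\noindent\emph{(iii)} If $\lambda=1+c_\kappa$, there is a periodic sequence of symmetric matrices satisfying \eqref{bounds} that admits a cycle.
\end{theorem}

\begin{proof}
In (i) and (iii) we use the following bound on the truncated Poisson kernel. For $0<a<1$ and $|z|=1$,
\begin{equation}\label{poisson}
\sum_{|j|\le J}(-a)^{|j|}z^j\ \ge\ \frac{1-a}{1+a}-\frac{2a^{J+1}}{1-a}.
\end{equation}

(i) Put $q=(1+\eta)^{-1/2}<\rho$, $a=q/\rho<1$ and $a'=qa<\rho$. For an odd integer $J\geq1$ and $\tau>0$, define
\[
\Gamma(0)=1-\tau,\qquad \Gamma(j)=(-a)^{|j|}\ \ (1\le|j|\le J),\qquad \Gamma(j)=0\ \ (|j|>J).
\]
Choose $J$ large and $\tau$ small, so that the right side of \eqref{poisson} exceeds $\tau$ and
\[
(\rho-a')(1-a')>\tau+(a')^J .
\]
The Toeplitz matrices $(\Gamma(l-k))_{0\le k,l<N}$ then have a positive symbol. Thus, for every $N$, there are $s_0,\dots,s_{N-1}\in\R^N$ with $\ip{s_k}{s_l}=\Gamma(l-k)$. Set
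\[
r_k=q^ks_k,\qquad V_k=q^{2\min\{k,\,2N-k\}}I\ \ (0\le k\le2N),\qquad V_k=I\ \text{ otherwise}.
\]
Consecutive matrices differ by a factor in $\{q^2,1,q^{-2}\}$. For $0\le k,l<N$ we have $\ip{V_k^{-1}r_k}{r_l}=\phi(l-k)$, where $\phi(j)=q^j\Gamma(j)$. Explicitly,
\[
\phi(0)=1-\tau,\qquad \phi(j)=(-a')^j,\qquad \phi(-j)=(-1/\rho)^j\qquad(1\le j\le J),
\]
and $\phi$ vanishes elsewhere. Since $J$ is odd, \eqref{G} gives
\begin{align*}
G_\phi(-j)&=\tau, & G_\phi(j)&=(\rho-a')\frac{1-(-a')^j}{1+a'}-\rho\tau &&(1\le j\le J),\\
G_\phi(-j)&=\tau+\rho^{-J}, & G_\phi(j)&=G_\phi(J)-\rho(a')^J &&(j>J).
\end{align*}
By the choice of $J$ and $\tau$, $\inf_{j\ne0}G_\phi(j)>0$. Lemma \ref{closing} now applies. Its matrices $U_k$ inherit the bounds on consecutive terms block by block.

(ii) By scaling, assume that $\alpha=\kappa^{-1/2}$ and $\mu=\kappa^{1/2}$. Write $c=c_\kappa$, so that $0<c<\rho<1$. Let $\xi_0,\dots,\xi_{N-1}$ be independent random variables, each equal to $\mu$ with probability $1/(1+\kappa)$ and to $\alpha$ otherwise. Then
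\begin{equation}\label{moments}
\mathbb E\,\xi_k^2=1,\qquad \mathbb E\,\xi_k=c .
\end{equation}
Identify the $L^2$ space of this $2^N$-point probability space with $\R^{2^N}$, using the normalized indicators of points as an orthonormal basis. For $0\le k<N$, let $V_k$ be multiplication by $\xi_k$, which is diagonal in this basis. For other $k$, let $V_k=\mu I$. Put
\[
r_k=(-1)^k\xi_0\xi_1\cdots\xi_k .
\]
Up to sign, these are the square roots of likelihood ratios familiar from Kakutani's theorem \cite{Kak}. Independence and \eqref{moments} give $\ip{V_k^{-1}r_k}{r_l}=\phi(l-k)$ with $\phi(j)=-(-c)^{|j+1|}$. From \eqref{G} we find, for $j\ge1$,
\begin{equation}\label{Gkappa}
G_\phi(j)=c(\rho-c)\frac{1-(-c)^j}{1+c},\qquad
G_\phi(-j)=\rho-c+(1-\rho c)\frac{1-(-c)^{j-1}}{1+c}.
\end{equation}
Both numbers are at least $c(1-c)(\rho-c)>0$, and Lemma \ref{closing} applies.

(iii) Keep the normalization of (ii), now with $\rho=c<1$. Choose an odd $J$ for which the right side of \eqref{poisson} is positive when $a=c$. For $n>2J+2$, let $\Gamma$ be the even $n$-periodic function with $\Gamma(j)=(-c)^{|j|}$ for $|j|\le J$ and $\Gamma(j)=-\tau_n$ for $J<j<n-J$, where
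\[
\tau_n=\frac1{n-2J-1}\sum_{|j|\le J}(-c)^{|j|}>0 .
\]
The discrete Fourier transform of $\Gamma$ vanishes at $z=1$. At any other $n$th root of unity it equals $\sum_{|j|\le J}((-c)^{|j|}+\tau_n)z^j$. By \eqref{poisson}, all these values are positive when $n$ is large. For such $n$, there is an $n$-periodic sequence of unit vectors $r_k\in\R^n$ with $\ip{r_k}{r_l}=\Gamma(l-k)$, and its sum over a period is zero. Define periodic sequences by
\[
x_0=0,\qquad x_{k+1}=x_k-\lambda r_k,\qquad y_k=x_k-r_k,\qquad v_k=-r_{k-1}.
\]

By \eqref{moments}, the pair $(v_k,r_k)$ has the same Gram matrix as the pair $(1,\xi_0)$ in the two-point $L^2$ space. Transfer multiplication by $\xi_0$ isometrically to the span of $v_k$ and $r_k$, and extend it by $\mu I$ on the orthogonal complement. This gives a symmetric $U_k$ satisfying \eqref{bounds} and $U_kv_k=r_k$.

We have $\ip{v_k}{y_k-y_{k+j}}=G_\phi(j)$ with $\phi(j)=-\Gamma(j+1)$. The increment $G_\phi(j)-G_\phi(j-1)=-\Gamma(j+1)-c\Gamma(j)$ is zero for $1\le j<J$ and positive for $J\le j\le n-J-2$. For $1\le j\le J+1$, the value $G_\phi(-j)$ is given by \eqref{Gkappa} with $\rho=c$, and is nonnegative. Thus $G_\phi\ge0$ on a full period. Hence $v_k$ is normal at $y_k$ to $C=\operatorname{conv}\{y_0,\dots,y_{n-1}\}$, and \eqref{opt} holds with $f=0$ and $g=\delta_C$. The orbit is nonconstant because $\|r_k\|=1$.
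\end{proof}

Together, the two theorems give the announced thresholds.

\begin{corollary}\label{thresholds}
Let $\lambda_k\equiv\lambda\in(1,2)$. Say that a set of conditions \emph{guarantees convergence} if $\{x_k\}$ converges to a minimizer for every solvable finite-dimensional problem \eqref{problem}, every starting point, and all metrics satisfying \eqref{bounds} and those conditions.

\noindent\emph{(i)} Let $\eta\ge0$ and $0<h<(2-\lambda)^2$. The conditions $(1+\eta)U_{k+1}\succeq U_k$ and $\mu L\le h$ guarantee convergence if and only if $\lambda\le1+1/\sqrt{1+\eta}$.

\noindent\emph{(ii)} Let $\kappa\ge1$. There is $h>0$ for which the conditions $\mu/\alpha=\kappa$ and $\mu L\le h$ guarantee convergence if and only if $\lambda<1+2\sqrt\kappa/(1+\kappa)$.
\end{corollary}

\begin{proof}
For sufficiency in (i), use (a) with $\sigma=(1+\eta)\rho^2$. The function $b\mapsto(b-\rho)^2/b$ is increasing on $[1,2]$, so it is at least $(1-\rho)^2=(2-\lambda)^2$ there. For sufficiency in (ii), use (b) with $0<h<1-\rho^2/c_\kappa^2$. Theorem \ref{convergence}(iii) applies in both cases. Necessity follows from the cycles in Theorem \ref{divergence}.
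\end{proof}

When $\eta_k\to0$, at any speed, the upper limit $2-\mu L/2$ of \cite{CTZ} is retained.

\begin{corollary}
Assume \eqref{bounds} and \eqref{standing} with $\lambda<2-\mu L/2$. If $(1+\eta_k)U_{k+1}\succeq U_k$ and $0\le\eta_k\to0$, then the conclusions of Theorem \ref{convergence} hold.
\end{corollary}

\begin{proof}
For $\sigma=\rho^2$ we have $b^2+\rho^2=2b$, so $(b-\rho)^2/b=2(2-\lambda)>\mu L$. By continuity, (a) holds from some index on, with $\sigma$ slightly larger than $\rho^2$.
\end{proof}

\begin{remark}
Condition (c) gives a simple safeguard for arbitrary bounded metrics. Let $1<\lambda<2-\mu L/2$. Select $U_{k+1}$ before $\lambda_k$ and, when $r_k\ne0$, take
\[
\lambda_k=1+(\lambda-1)\min\bigl\{1,\ \|r_k\|_{U_k^{-1}}/\|r_k\|_{U_{k+1}^{-1}}\bigr\}.
\]
Then Theorem \ref{convergence} applies for every $\kappa$, with no relation between consecutive metrics.
\end{remark}

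\begin{remark}
Under (b), the proofs use the relaxation step only through the bound $\|x_{k+1}-y_k\|\le\rho\|r_k\|$. Hence $\lambda_k$ may be replaced by any linear operator $\Lambda_k$ with $\|\Lambda_k-I\|\le\rho$. In contrast to the operator-valued relaxation of Sim\~oes, as described in \cite{CTZ}, eigenvalues above one are allowed. By Theorem \ref{divergence}, the requirement $\rho<c_\kappa$ cannot be weakened.
\end{remark}

\begin{remark}
Quadratic proximal point iterations do not reveal the thresholds. If $f=0$ and $g(x)=\frac12\ip{Qx}{x}$ with $Q\succeq0$, then $Qy_k=U_k^{-1}r_k$, and for $\lambda_k\equiv\lambda$,
\[
g(x_{k+1})-g(x_k)=-\lambda\|r_k\|_{U_k^{-1}}^2-\tfrac12(1-\rho^2)\ip{Qr_k}{r_k}.
\]
The objective therefore decreases for every $\lambda\in(1,2)$ and all metrics.
\end{remark}

\begin{remark}
The restriction to minimization is essential. Identify $\R^2$ with $\mathbb C$, and fix $\lambda\in(1,2)$, $\kappa>1$ and $\eta>0$. Let $\vartheta=\arccos c_\kappa$ and put
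\[
x_k=e^{ikt},\qquad r_k=(x_k-x_{k+1})/\lambda,\qquad y_k=x_k-r_k,\qquad v_k=e^{i\vartheta}r_k .
\]
As in Theorem \ref{divergence}(iii), there is $U_0$ with eigenvalues $\kappa^{\pm1/2}$ and $U_0v_0=r_0$. Let $U_k$ be its conjugate by the rotation through $kt$. As $t\downarrow0$, the argument of $v_0/y_0$ tends to $\vartheta-\pi/2\in(-\pi/2,0)$. For small $t>0$, multiplication by $v_0/y_0$ is thus a strongly monotone operator $A$, and $(1+\eta)U_{k+1}\succeq U_k$. We have $y_k=(I+U_kA)^{-1}x_k$, yet $\{x_k\}$ does not converge.
\end{remark}

\section{Applications}

\subsection{Constrained minimization and split feasibility}

Let $C\subset\R^d$ be nonempty, closed and convex, and write $P_C^W=\operatorname{prox}_{\delta_C}^W$. For $g=\delta_C$, algorithm \eqref{alg} becomes
\begin{equation}\label{sgp}
x_{k+1}=x_k+\lambda_k\bigl(P_C^{U_k^{-1}}(x_k-U_k\nabla f(x_k))-x_k\bigr).
\end{equation}
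This covers the constrained LASSO problem tested in \cite{CTZ}. It also covers a consistent split feasibility problem, in which one seeks $x\in C$ with $Ax$ in a closed convex set $Q$. In that case one takes $f(x)=\frac12\operatorname{dist}(Ax,Q)^2$ and $L=\|A\|^2$.

\begin{theorem}
Suppose that $f$ attains its minimum on $C$. Under \eqref{bounds}, \eqref{standing} and one of \emph{(a)}, \emph{(b)}, \emph{(c)}, the sequence \eqref{sgp} converges to a minimizer of $f$ on $C$. Both equivalences in Corollary \ref{thresholds} remain true when only consistent split feasibility problems are admitted.
\end{theorem}

\begin{proof}
Convergence is Theorem \ref{convergence}(iii). The cycles of Theorem \ref{divergence} are orbits of \eqref{sgp} for $A=I$ and $Q=\R^d$. They are unchanged when all $U_k$ are multiplied by a positive constant, so any bound $\mu L\le h$ with $h>0$ can be met.
\end{proof}

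\subsection{The method of multipliers}

Consider minimizing a proper, convex and lower semicontinuous function $\psi$ on $\R^m$ subject to $Az=a$, where $a\in\R^d$. With penalty matrices $U_k$ and dual step $\lambda$, the method of multipliers reads
\begin{equation}\label{alm}
\left\{
\begin{aligned}
z_k&\in\arg\min_z\ \psi(z)+\ip{x_k}{Az-a}+\tfrac12\|Az-a\|_{U_k}^2,\\
x_{k+1}&=x_k+\lambda U_k(Az_k-a).
\end{aligned}
\right.
\end{equation}
A diagonal $U_k$ assigns one penalty parameter to each constraint.

\begin{theorem}
Let $\lambda\in(1,2)$ and assume \eqref{bounds}. Suppose that the Lagrangian has a saddle point and that the subproblems in \eqref{alm} are solvable. Then $Az_k\to a$ and $\{x_k\}$ converges to a dual solution in each of the following cases.

\noindent\emph{(i)} $U_{k+1}\succeq(\lambda-1)^2U_k$ for all $k$.

\noindent\emph{(ii)} $\lambda<1+c_{\mu/\alpha}$.

\noindent The conclusion fails in general if $(\lambda-1)^2$ in \emph{(i)} is replaced by a smaller positive number. It also fails in general if only \eqref{bounds} is imposed and \emph{(ii)} is violated. In both cases there are counterexamples with polyhedral $\psi$.
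\end{theorem}

\begin{proof}
We use Rockafellar's dual interpretation \cite{Rock}. The function $g(x)=\psi^*(-A^Tx)+\ip{a}{x}$ is proper and has a minimizer. Put $y_k=x_k+U_k(Az_k-a)$. Optimality of $z_k$ gives $-A^Ty_k\in\partial\psi(z_k)$, and so
\[
U_k^{-1}(x_k-y_k)=a-Az_k\in\partial g(y_k).
\]
Thus \eqref{alm} is \eqref{alg} with $f=0$ and $L=0$. Apply Theorem \ref{convergence} under (a) with $\sigma=1$, or under (b). For the counterexamples, take $A=-I$ and $a=0$, and let $\psi$ be the support function of a polytope $C$ from Theorem \ref{divergence}. Then $g=\delta_C$, the subproblems are strongly convex, and $(0,x)$ is a saddle point for every $x\in C$.
\end{proof}

\section{A numerical example}

The table lists the exact limits for some common relaxation parameters. Each row applies under the corresponding step size condition of Corollary \ref{thresholds}.

\begin{center}
\begin{tabular}{l|ccc}
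\hline
$\lambda$ & $1.5$ & $1.6$ & $1.8$\\
\hline
largest safe factor $1+\eta$ & $4$ & $25/9$ & $25/16$\\
smallest unsafe ratio $\kappa$ & $7+4\sqrt3$ & $9$ & $4$\\
\hline
\end{tabular}
\end{center}

For $\lambda=3/2$, the second limit is already attained in the plane. Let $R$ be the rotation through $2\pi/3$, and let $C$ be the triangle with vertices $(0,1)$ and $(\pm\sqrt3/2,-1/2)$. Take $f=0$, $g=\delta_C$ and
\[
x_0=(\sqrt3,0),\qquad
U_0=\begin{pmatrix}2&-\sqrt3\\-\sqrt3&2\end{pmatrix},\qquad U_k=R^kU_0R^{-k}.
\]
The eigenvalues of $U_k$ are $2\pm\sqrt3$, so $\kappa=7+4\sqrt3$ and $c_\kappa=1/2$. For $y_0=(0,1)$ we have $U_0^{-1}(x_0-y_0)=(\sqrt3,1)$. This vector has inner product $1$ with $y_0$, and inner products $1$ and $-2$ with the other vertices. Hence $y_0=P_C^{U_0^{-1}}(x_0)$, and
\[
x_1=x_0+\tfrac32(y_0-x_0)=(-\sqrt3/2,\,3/2)=Rx_0 .
\]
By symmetry, $x_k=R^kx_0$ for all $k$, which is a cycle of period three.

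\section{Conclusions}

For convex minimization with uniformly bounded metrics and sufficiently small steps, we found the exact amount of over-relaxation that the forward-backward algorithm tolerates over all finite-dimensional problems. A bound $1+\eta$ on the factor by which $U_k$ may shrink in one iteration permits $\lambda\le1+1/\sqrt{1+\eta}$ within $(1,2)$. A bound $\kappa$ on the spectral ratio permits $\lambda<1+2\sqrt\kappa/(1+\kappa)$. Neither threshold increases when the metrics are diagonal and the objective is strongly convex.

We have not shown that the step size bounds in (a) and (b) are optimal. We also leave open the threshold when $\eta$ and $\kappa$ are prescribed together, and the thresholds in a fixed dimension.

\end{document}
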